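# The Price of Mind Control over Weakly-Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under diffusion social learning, the sending agents of a weak graph are known to control receivers whose data cannot refute them. This paper considers receivers who could each learn the truth alone, and determines how much outside influence erases it from their beliefs. Generic likelihood models fall into two classes. If the true signal distribution is not a mixture of the false ones, the required influence is at least a constant on every network. If it is such a mixture, the required influence is of order $1/d$ when agents average over $d$ neighbors, whatever the size and shape of the network. We give an explicit constant for this law and show that it cannot be improved in general. In the second class, with binary signals, one sender weighted like any other neighbor extinguishes the truth in every sufficiently large fully connected population. We also identify the false beliefs that replace the truth.

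## I. Introduction and Related Works

In non-Bayesian social learning, each agent applies Bayes' rule to a private signal and averages the result with the beliefs of its neighbors. Over a strongly-connected network with an identifiable true state, all agents learn that state [2], [3], and they do so exponentially fast [4].

Salami, Ying and Sayed [1] studied weak graphs, in which sending sub-networks are heard by receiving sub-networks but do not listen back. They found a mind-control effect: the receivers end up believing only in the senders' states. Control strategies based on this effect were developed in [5].

### A. Informed Receivers

The theorem in [1] assumes that no receiver can distinguish any sender's state from its own true state. Without that assumption, [1] gives an example of oscillating beliefs and recovers approximate control when receivers nearly ignore their data. It leaves open how much influence is needed against receivers who have good data and use them fully.

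For geometric averaging of beliefs, Matta et al. [6] showed that the receivers' data are asymptotically irrelevant, however weak the links. Arithmetic averaging, the rule of [1], gives no agent a veto and has been suggested as more robust for that reason [4]. We determine when this robustness is real.

### B. Mimicking Beliefs

The deciding question is whether some *mixture* of false states reproduces the receivers' signal distribution. If none does, erasing the truth takes a constant share of their attention. If one does, a share of order $1/d$ is generically necessary and sufficient, where $d$ is the number of neighbors. Better-connected populations are therefore cheaper to mislead.

The reason is that averaging many independent posteriors approximates a step of the EM algorithm for mixture weights. This step does not distinguish the truth from a mixture that mimics it. The truth gains only from the sampling error in the average, whose variance is of order $1/d$.

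Other forms of fragility are known. Stubborn agents prevail in the long run when agents average the parameters of beta distributions [7]. Small misperceptions can lead Bayesian populations to extreme beliefs [9]. The closest numerical study [8] finds that one partisan makes a network vacillate between the partisan's state and the truth. There, all agents see the same signal, so no EM step arises. To our knowledge, the dichotomy and the $1/d$ law are new.

The proofs borrow three ideas. Inequality (11) is the classical EM inequality [10], [11]. Lemma 6 is modeled on energy arguments for adaptive filters [12]. Passing from local to global extinction by accessibility is standard in stochastic ecology [13].

*Notation:* $|\cdot|$ is the Euclidean norm, $\preceq$ is the semidefinite order, and $\rho(\cdot)$ is the spectral radius.

## II. Weakly-Connected Networks

### A. Network Model

Fix a receiving sub-network with agents $1,\dots,N$. Agent $k$ gives weight $a_{\ell k}$ to receiving agent $\ell$, and total weight $\varepsilon_k=1-\sum_\ell a_{\ell k}$ to sending agents. The sub-network is strongly connected in the sense of [1], so $T=[a_{\ell k}]$ is primitive.

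Let $\bar a_{\ell k}=a_{\ell k}/(1-\varepsilon_k)$. The matrix $\bar A=[\bar a_{\ell k}]$ is left-stochastic, with Perron probability vector $y=\bar Ay$. For any array $f_\ell$, write $\langle f\rangle_k=\sum_\ell\bar a_{\ell k}f_\ell$. Define

$$\alpha=\max_{\ell,k}\bar a_{\ell k},\qquad \varepsilon=\max_k\varepsilon_k,\qquad \sigma=-\log\rho(T).\tag{1}$$

We call $\sigma$ the *influence* of the senders. If all $\varepsilon_k$ are equal, then $\sigma=-\log(1-\varepsilon)$. Uniform averaging over $d$ receiving neighbors gives $\alpha=1/d$.

### B. Diffusion Social Learning

The set of states $\Theta$ and the signal alphabet $Z$ are finite. The receivers share a likelihood function $L(\xi|\theta)>0$ and start from positive beliefs. Their true state is $\theta^\circ$. Their signals $\xi_{k,i}$ have law $p=L(\cdot|\theta^\circ)$ and are independent across agents, over time, and of the senders' signals.

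Let $m_\mu=\sum_\theta\mu(\theta)L(\cdot|\theta)$ be the forecast of a belief $\mu$. The diffusion rule is

$$\psi_{k,i}(\theta)=\frac{\mu_{k,i-1}(\theta)L(\xi_{k,i}|\theta)}{m_{\mu_{k,i-1}}(\xi_{k,i})},\qquad \mu_{k,i}=(1-\varepsilon_k)\langle\psi_{\cdot,i}\rangle_k+\varepsilon_kb_{k,i},\tag{2}$$

where $b_{k,i}$ is the weighted average of the beliefs that $k$ receives from senders. Since no information flows back, we condition on the senders' signals and treat $b_{k,i}$ as deterministic.

**Assumption.** We have $L(\cdot|\theta)\ne p$ for every $\theta\neq\theta^\circ$. For every $k$, the sequence $b_{k,i}$ has a limit $b_k$, and $\sum_ib_{k,i}(\theta^\circ)<\infty$.

The first condition says that each receiver would learn the truth in isolation. The second holds almost surely when each sending sub-network has a globally identifiable true state other than $\theta^\circ$, because its beliefs in all other states then decay exponentially [4, Theorem 3].

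We say that the truth is *extinguished* on the event

$$\mathcal E=\{\mu_{k,i}(\theta^\circ)\to0\text{ for all }k\}.$$

### C. Extreme and Surrounded States

Let $D\le|Z|-1$ be the dimension of the span of the functions $L(\cdot|\theta)/p-1$. Collect an orthonormal basis of this span in $L^2(p)$ into a map $\zeta:Z\to\mathbb R^D$. Under $p$ we have $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^{\mathsf T}=I$. Moreover,

$$L(\xi|\theta)=p(\xi)\big(1+x_\theta^{\mathsf T}\zeta(\xi)\big),\tag{3}$$

where $x_\theta$ is the mean of $\zeta$ under $L(\cdot|\theta)$. In particular, $x_{\theta^\circ}=0$. For a belief $\mu$, put

$$z=\mu(\theta^\circ),\quad e=\sum_\theta\mu(\theta)x_\theta,\quad K=\sum_\theta\mu(\theta)x_\theta x_\theta^{\mathsf T},\quad \Delta=\mathrm{KL}(p\|m_\mu).\tag{4}$$

Then $m_\mu=p(1+e^{\mathsf T}\zeta)$. The beliefs that forecast correctly form the polytope $\mathcal P=\{\pi:e(\pi)=0\}$.

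- The true state is **extreme** if $0$ lies outside the convex hull of $\{x_\theta:\theta\ne\theta^\circ\}$.
- It is **surrounded** if $0$ lies in this hull, but not in the hull of any $D$ or fewer of these points.

For almost every likelihood table, any $D$ of the points are linearly independent, so one of the two cases holds. For binary signals one of them always holds, and "surrounded" means that false states lie on both sides of the true probability of heads.

For $\pi\in\mathcal P$ we have $I=K(\pi)+\sum_\theta\pi(\theta)\mathrm{Cov}_\theta(\zeta)$. Each covariance is positive definite because $L>0$. Hence

$$\kappa:=\max_{\pi\in\mathcal P}\|K(\pi)\|<1,\qquad c_\star:=\frac{D\kappa}{2-\kappa}<D.\tag{5}$$

## III. Mind Control of Informed Agents

A weak influence can do little damage to the receivers' forecasts.

**Lemma 1 (Nearly Correct Forecasting).** *There is a positive probability vector $\tilde y$, equal to $y$ when all $\varepsilon_k$ coincide, such that almost surely*

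$$\limsup_{n\to\infty}\frac1n\sum_{i\le n}\sum_k\tilde y_k\Delta(\mu_{k,i})\le\sigma.\tag{6}$$

*Proof:* See Appendix A. ∎

The same influence can nevertheless destroy their belief in the truth. This is the main result.

**Theorem 1 (Extinction of a Surrounded Truth).** *Let $\theta^\circ$ be surrounded and let $\bar c>c_\star$. There are constants $s_0>0$ and $C_0$, depending only on $\bar c$ and $L$, such that $\mathbb P(\mathcal E)=1$ on every network satisfying*

$$\alpha+\varepsilon\le s_0\qquad\text{and}\qquad\sigma\ge\bar c\,\alpha+C_0\,\varepsilon^{3/2}.\tag{7}$$

*Proof:* See Appendices B and C. ∎

The constants do not depend on the number of agents, the topology, the priors, or the false states being broadcast. Taking $\bar c<D$, $\alpha=1/d$ and $\varepsilon_k=D/(d+D)$ gives the following consequence.

**Corollary 1 ($D$ Voices Suffice).** *Let $\theta^\circ$ be surrounded. Suppose that every receiver averages uniformly over $d$ receiving agents and $D$ sending agents. If $d\ge d_0(L)$, the truth is almost surely extinguished. For binary signals, one sending agent suffices.*

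The constant $c_\star$ has a simple heuristic explanation. On a complete graph with $D=1$, the forecast error behaves like $e\mapsto(1-\kappa)e+\kappa\bar\zeta$, where $\bar\zeta$ has variance $1/N$. Its stationary variance is $c_\star/N$. In each round, belief in the truth grows by a factor of about $1+|e|^2$ and is diluted by $e^{-\sigma}$.

We next identify the beliefs that replace the truth. For a limiting broadcast $b$, let

$$\mathcal P^\star=\operatorname*{argmax}_{\pi\in\mathcal P}\ \sum_\theta b(\theta)\log\pi(\theta).\tag{8}$$

**Theorem 2 (Limiting Beliefs of Informed Receivers).** *Let $\theta^\circ$ be surrounded. Fix $L$, a common broadcast $b_{k,i}=b_i\to b$, and a positive lower bound on the priors. Consider any sequence of networks with $\varepsilon_k\equiv\varepsilon$, and of horizons $n$, such that*

$$\varepsilon\to0,\qquad\alpha/\varepsilon\to0,\qquad n\varepsilon\to\infty.$$

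*Draw $k$ from $y$ and $i$ uniformly from $\{1,\dots,n\}$, independently of each other and of the signals. Then the distance from $\mu_{k,i}$ to $\mathcal P^\star$ tends to zero in probability. Every $\pi\in\mathcal P^\star$ has $\pi(\theta^\circ)=0$.*

*Proof:* See Appendix D. ∎

The takeover thus occurs on the time scale $1/\varepsilon$, uniformly in $N$. A lone broadcast state receives the largest belief compatible with correct forecasting.

For example, take binary signals with true head probability $p^\circ$, and a sender whose state has head probability $p_1<p^\circ$. Let $p_{\max}$ be the largest head probability in the model. The sender's state receives belief

$$\frac{p_{\max}-p^\circ}{p_{\max}-p_1}.\tag{9}$$

All remaining belief goes to head probability $p_{\max}$. The receivers split their belief between the sender's position and the opposite extreme, which is true for nobody and which no sender supports.

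## IV. Resistance to Mind Control

**Theorem 3 (Survival of the Truth).** *We have $\mathbb P(\mathcal E)=0$ in each of the following cases.*

*(a) The state $\theta^\circ$ is extreme and $\sigma<\delta_\star$, where $\delta_\star=\min\{\Delta(\mu):\mu(\theta^\circ)=0\}>0$.*

*(b) We have $\varepsilon\le1/2$ and $\sigma<c_0\min_k\sum_\ell\bar a_{\ell k}^2$, where $c_0>0$ depends only on $L$.*

*(c) The state $\theta^\circ$ is surrounded, $|\Theta|=D+2$, and the unique $\pi\in\mathcal P$ with $\pi(\theta^\circ)=0$ has $K(\pi)=\kappa I$. The weights are $\bar a_{\ell k}=1/N$, and $\varepsilon_k$ and $b_{k,i}$ do not depend on $k$. Finally, $\sigma\le\underline c/N$ with $\underline c<c_\star$ and $N\ge N_0(\underline c,L)$.*

*Proof:* See Appendix E. ∎

By part (b), the order $1/d$ in Corollary 1 is optimal on every topology. It also shows that an isolated agent withstands influences that defeat a well-connected group of identical agents.

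By part (c), the constant $c_\star$ cannot be lowered in general. The condition on $K$ is automatic for binary signals and three states.

The number $D$ in Corollary 1 is also optimal. Let $p$ be uniform on $D+1$ symbols, and let the false likelihoods be $(1-t)p+t\delta_\xi$ for $\xi\in Z$. Then $K(\pi)=t^2I$, so $c_\star\to D$ as $t\to1$.

## V. Examples

We give every receiver the likelihood function of one agent from [1]. The senders' states are $\theta_1$ and $\theta_2$.

### A. First Case

Take head probabilities $0.4$, $0.3$ and $0.8$ for $\theta_1$, $\theta_2$ and $\theta^\circ$, as for the receiver in the three-agent example of [1]. The truth is extreme, with $\delta_\star=0.8\log2-0.2\log3\approx0.335$. It survives on every network in which each agent gives the senders weight at most $0.28$.

### B. Second Case

Take head probabilities $1/2$, $1/3$ and $2/5$, as for agent 6 in the second simulation of [1]. The truth is surrounded. The mimicking belief puts mass $2/5$ on $\theta_1$ and $3/5$ on $\theta_2$, so $\kappa=1/36$ and $c_\star=1/71$.

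On a complete graph, Theorems 1 and 3(c) place the threshold at

$$\varepsilon=\frac{1+o(1)}{71N}.$$

The senders together need only about one seventy-first of the attention paid to a single peer.

## VI. Conclusion

For generic likelihoods, arithmetic averaging protects the truth uniformly over networks exactly when the truth is extreme. A surrounded truth is erased by an influence inversely proportional to the degree, while forecasts remain nearly correct. The analysis assumes a common likelihood and independent signals within the receiving sub-network. Heterogeneous likelihoods, and the exact constant for a given sparse topology, are not treated here.

## Appendix A: Proof of Lemma 1

Write $z_{k,i}=\mu_{k,i}(\theta^\circ)$ and $R_{k,i}=p(\xi_{k,i})/m_{\mu_{k,i-1}}(\xi_{k,i})$. Then

$$z_{k,i}=\sum_\ell a_{\ell k}R_{\ell,i}\,z_{\ell,i-1}+\varepsilon_kb_{k,i}(\theta^\circ).\tag{10}$$

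Let $\phi>0$ satisfy $T^{\mathsf T}\phi=e^{-\sigma}\phi$. The weights $\tilde a_{\ell k}=e^\sigma a_{\ell k}\phi_\ell/\phi_k$ form a left-stochastic matrix. Let $\tilde y$ be its Perron probability vector.

By (10) and Jensen's inequality, the increment of $\sum_k\tilde y_k\log(z_{k,i}/\phi_k)$ is at least $-\sigma+\sum_k\tilde y_k\log R_{k,i}$. This process is bounded above. Each $\log R_{k,i}$ is bounded and has conditional mean $\Delta(\mu_{k,i-1})$. The strong law for martingales gives (6). ∎

## Appendix B: Auxiliary Estimates

In Appendices B–D we assume $\varepsilon\le1/2$. Put $s=\alpha+\varepsilon$ and $B=(\max L/\min L)^2$, and let $\mathcal F_i$ be the history up to time $i$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $L$ and on fixed auxiliary parameters. Constants $C'$ may also depend on the network.

### A. The Mean Update

Let $F(\mu)$ be the expected posterior of $\mu$ when the signal has law $p$. Then $F(\mu)(\theta)/\mu(\theta)=\sum_\xi L(\xi|\theta)p(\xi)/m_\mu(\xi)$. Jensen's and Pinsker's inequalities give, for $\pi\in\mathcal P$,

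$$\sum_\theta\pi(\theta)\log\frac{F(\mu)(\theta)}{\mu(\theta)}\ge\Delta(\mu)\ge c|e(\mu)|^2.\tag{11}$$

By (3), the posterior $\psi$ satisfies $e(\psi)=(e+K\zeta)/(1+e^{\mathsf T}\zeta)$. The denominator is bounded away from zero. Hence

$$F(\mu)=\mu+O(|e|),\quad e(F(\mu))=(I-K)e+O(|e|^2),\quad\mathrm{Cov}\,e(\psi)=K^2+O(|e|).\tag{12}$$

Under any signal law, the posterior mass of a set of positive prior mass, divided by its mean, lies in $[1/B,B]$.

The next lemma controls a noisy average even when a few of its terms dominate.

**Lemma 2 (Noisy Averages).** *Let $q$ be a probability vector and let $t_\ell>0$. Let $\chi_\ell\in[1/B,B]$ be independent with mean one. There are deterministic $c_\ell\in[0,B]$ such that, with $X=\sum_\ell q_\ell c_\ell(\chi_\ell-1)$,*

$$\log\sum_\ell q_\ell t_\ell\chi_\ell\ge\sum_\ell q_\ell\log t_\ell-B|X|.$$

*The expectation of the left side is at least $\sum_\ell q_\ell\log t_\ell-C\max_\ell q_\ell$.*

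*Proof:* Rescale so that $\sum q_\ell\log t_\ell=0$, and put $c_\ell=\min(t_\ell,B)$. Then

$$t_\ell\chi_\ell\ge c_\ell\chi_\ell+(t_\ell-B)_+/B\ge c_\ell(\chi_\ell-1)+1+\log t_\ell.$$

Also $\sum q_\ell t_\ell\ge1$. Thus $\sum q_\ell t_\ell\chi_\ell\ge\max(1/B,1+X)$. The logarithm of this maximum is at least $-B|X|$ and at least $X-B^2X^2/2$. Finally, $\mathbb EX=0$ and $\mathbb EX^2\le C\max q_\ell$. ∎

**Lemma 3 (Balance Inequality).** *Let $\pi\in\mathcal P$. Put $\bar\sigma=-\sum_ky_k\log(1-\varepsilon_k)$ and $H_i=\sum_{k,\theta}y_k\pi(\theta)\log\mu_{k,i}(\theta)$. There is a zero-mean martingale $S_n$ with bounded increments such that*

$$\frac1n\sum_{i=1}^n\sum_ky_k\Big[\Delta(\mu_{k,i})+\varepsilon_k\sum_\theta\frac{\pi(\theta)b_{k,i}(\theta)}{\mu_{k,i}(\theta)}\Big]\le\bar\sigma+C\alpha+\frac{C+|H_0|+S_n}n.\tag{13}$$

*Proof:* By (2) and the inequality $-\log(1-t)\ge t$,

$$\log\mu_{k,i}(\theta)\ge\log(1-\varepsilon_k)+\log\langle\psi_{\cdot,i}(\theta)\rangle_k+\frac{\varepsilon_kb_{k,i}(\theta)}{\mu_{k,i}(\theta)}.$$

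The middle term is within $2\log B$ of its conditional mean. By Lemma 2, that mean is at least $\langle\log F(\mu_{\cdot,i-1})(\theta)\rangle_k-C\alpha$.

Average with weights $y_k\pi(\theta)$, apply $\bar Ay=y$ and (11), and sum over $i$. The claim follows because $H_n\le0$ and $\Delta$ is bounded. ∎

### B. Contracting Arrays

A *noise term* at time $i$ is an $\mathcal F_i$-measurable variable $0\le\eta\le C$ with $\mathbb E[\eta^q|\mathcal F_{i-1}]\le C_qs^{q/2}$ for every $q\ge1$.

The constant $\varepsilon$ is a noise term. By Hoeffding's inequality, so is $|\langle X\rangle_k|$ when the $X_\ell$ are bounded and conditionally independent with conditional mean zero. The class is closed under finite sums, constant multiples and $\eta\mapsto e^\eta-1$.

An adapted array $W_{k,i}\ge0$ is *contracting* if, for a constant $r\in(0,1)$ and noise terms $\eta_{k,i}$,

$$1+W_{k,i}\le(1+\eta_{k,i})\big(1+r\langle W_{\cdot,i-1}\rangle_k\big).\tag{14}$$

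**Lemma 4 (Exponential Moments).** *Let $W$ be contracting, with deterministic initial values and $w_0=1+\max_kW_{k,0}$. For every $\lambda>0$ there are $M$ and $C$, independent of the network, such that for all deterministic probability vectors $v_0,v_1,\dots$,*

$$\mathbb E\exp\Big(\lambda\sum_{j<n}\sum_\ell v_j(\ell)\min(W_{\ell,j},1)^3\Big)\le w_0^M\,e^{Cs^{3/2}n}.\tag{15}$$

*For every $q\ge1$ and all sufficiently small $s$, we also have $\sup_{k,i}\|1+W_{k,i}\|_q\le Cw_0$.*

*Proof:* Write $\bar W=\langle W_{\cdot,i-1}\rangle_k$. By (14) and convexity,

$$W_{k,i}^3\le r\bar W^3+\eta_{k,i}^3(1+\bar W)^3/(1-r)^2.$$

Therefore $1+W_{k,i}^3\le(1+C\eta_{k,i}^3)(1+r\langle W^3_{\cdot,i-1}\rangle_k)$.

Let $\varrho=\sqrt r$, and define

$$\tilde v_j=(1-\varrho)\sum_{t\ge0}\varrho^t\bar A^tv_{j+t},\qquad\Phi_j=\sum_\ell\tilde v_j(\ell)W_{\ell,j}^3.$$

The $\tilde v_j$ are probability vectors with $\tilde v_j=(1-\varrho)v_j+\varrho\bar A\tilde v_{j+1}$. Minkowski's inequality gives, for $q\ge1$,

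$$\mathbb E[(1+\Phi_{j+1})^q|\mathcal F_j]\le e^{Cs^{3/2}}(1+\varrho\Phi_j)^q\le e^{Cs^{3/2}}(1+\Phi_j)^qe^{-q(1-\varrho)\min(\Phi_j,1)/2}.$$

Moreover, $\min(\Phi_j,1)\ge(1-\varrho)\sum_\ell v_j(\ell)\min(W_{\ell,j},1)^3$. Taking $q\ge2\lambda/(1-\varrho)^2$ and iterating proves (15) with $M=3q$.

For the last claim, the numbers $t_i=\max_k\|1+W_{k,i}\|_q$ satisfy $t_i\le(1+C\sqrt s)(1-r+rt_{i-1})$. This recursion is a contraction for small $s$. ∎

### C. Two Lyapunov Functions

In this subsection $\theta^\circ$ is surrounded. Define

$$V(\mu)=\min_{\pi\in\mathcal P}\mathrm{KL}(\pi\|\mu),\qquad Q(\mu)=\sup_{v\in\mathbb R^D}\sum_\theta\mu(\theta)\big(2v^{\mathsf T}x_\theta-(v^{\mathsf T}x_\theta)^2\big).$$

The function $V$ is upper semicontinuous, and (11) gives $0\le V(F(\mu))\le V(\mu)-\Delta(\mu)$. The function $Q$ is convex and takes values in $[0,1]$. It equals $e^{\mathsf T}K^{-1}e$ when $K$ is invertible.

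By Carathéodory's theorem, any set of false states whose hull contains $0$ contains $0$ in the interior of that hull. So $K(\pi)$ is positive definite for every $\pi\in\mathcal P$ with $\pi(\theta^\circ)<1$. By compactness, $K\succeq cI$ whenever $z\le3/4$ and $|e|$ is small.

In that region, set

$$\pi(\theta)=\mu(\theta)\frac{1-x_\theta^{\mathsf T}K^{-1}e}{1-Q}.$$

Direct calculation gives $\pi\in\mathcal P$, $\pi=\mu+O(|e|)$, and

$$V(\mu)\le\log\sum_\theta\frac{\pi(\theta)^2}{\mu(\theta)}=-\log(1-Q).$$

Consequently, for all beliefs with $z\le3/4$,

$$\min(V,1)\le C|e|^2,\qquad Q\le C|e|^2,\qquad K\preceq(\kappa+C|e|)I.\tag{16}$$

When $|e|$ is not small, these bounds hold by enlarging $C$.

The next two lemmas concern one step at agent $k$, taken from a state in which $z_{\ell,i-1}\le1/2$ for all $\ell$. We write $\mu_\ell=\mu_{\ell,i-1}$, $\nu_\ell=F(\mu_\ell)$, $\mu'=\mu_{k,i}$ and $\langle\cdot\rangle=\langle\cdot\rangle_k$. Expectations are conditional on $\mathcal F_{i-1}$. Note that $|\mu'-\langle\nu\rangle|$ is a noise term.

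**Lemma 5 (Global Contraction).** *For a suitable constant $C_1\ge1$, the function $W=|e|+C_1(\exp V-1)$ satisfies (14) at such a step.*

*Proof:* Let $\pi_\ell$ attain $V(\nu_\ell)$, and put $\bar\pi=\langle\pi\rangle\in\mathcal P$. For each $\theta$ with $\bar\pi(\theta)>0$, apply Lemma 2 to

$$q_\ell=\frac{\bar a_{\ell k}\pi_\ell(\theta)}{\bar\pi(\theta)},\qquad t_\ell=\frac{\nu_\ell(\theta)}{\pi_\ell(\theta)},\qquad\chi_\ell=\frac{\psi_{\ell,i}(\theta)}{\nu_\ell(\theta)},$$

omitting indices with $q_\ell=0$. This gives

$$\bar\pi(\theta)\log\frac{\bar\pi(\theta)}{\langle\psi(\theta)\rangle}\le\Big\langle\pi(\theta)\log\frac{\pi(\theta)}{\nu(\theta)}\Big\rangle+B\Big|\sum_\ell\bar a_{\ell k}\pi_\ell(\theta)c_\ell(\chi_\ell-1)\Big|.$$

The last term is a noise term. Summing over $\theta$ and using $\mu'\ge(1-\varepsilon)\langle\psi\rangle$, we obtain $V(\mu')\le\langle V-\Delta\rangle+\eta$ for a noise term $\eta$.

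Put $U=\exp V-1$. By (11) and (16), $\Delta\ge c\min(V,1)$. Hence $\exp(V-\Delta)\le1+r_1U$ for some $r_1<1$. Jensen's inequality yields

$$1+U(\mu')\le(1+\eta_1)(1+r_1\langle U\rangle).$$

Next, $|e(F(\mu))|\le r_2|e|+CU$ for some $r_2<1$. For small $|e|$ this follows from (12) and $cI\preceq K\preceq I$. Otherwise it follows from $U\ge\Delta\ge c|e|^2$. Thus

$$|e(\mu')|\le r_2\langle|e|\rangle+C\langle U\rangle+\eta_2.$$

Here $\eta_1$ and $\eta_2$ are noise terms. Choose $C_1$ so that $r_1+C/C_1<1$, and combine the two inequalities. ∎

**Lemma 6 (Energy Inequality).** *At such a step, with $\omega=\langle|e|^3\rangle+s^{3/2}$,*

$$\mathbb EQ(\mu')\le\big\langle Q-(2-\kappa)|e|^2\big\rangle+\kappa D\alpha+C\omega,\qquad\mathbb E[Q(\mu')^2]\le C\omega.\tag{17}$$

*Proof:* Since $Q$ and $e$ are bounded, we may assume that $\omega$ is small. Note that $\langle|e|\rangle$ and $\sqrt s$ are at most $\omega^{1/3}$.

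By (12), $\bar\nu=\langle\nu\rangle$ has $z(\bar\nu)\le3/4$ and $|e(\bar\nu)|\le C\omega^{1/3}$. Hence $\bar K=K(\bar\nu)\succeq cI$. Also $\bar K=\langle K\rangle+O(\omega^{1/3})$.

Let $h=\mu'-\bar\nu$. For small $|h|$ we have $K(\mu')^{-1}=\bar K^{-1}+O(|h|)$. Otherwise $Q(\mu')\le1\le C|h|^3$. In both cases,

$$Q(\mu')\le e(\mu')^{\mathsf T}\bar K^{-1}e(\mu')+C(|h|^3+\omega).$$

Since $|e(\mu')|\le C(|h|+\omega^{1/3})$, the second claim follows.

Now $h=\langle\psi-\nu\rangle+O(\varepsilon)$, and the $\psi_\ell$ are conditionally independent. Therefore

$$\mathbb EQ(\mu')\le Q(\bar\nu)+\sum_\ell\bar a_{\ell k}^2\operatorname{tr}\big(\bar K^{-1}\mathrm{Cov}\,e(\psi_\ell)\big)+C\omega.$$

By (12) and (16), $\mathrm{Cov}\,e(\psi_\ell)\preceq\kappa K_\ell+C|e_\ell|I$. The sum is thus at most

$$\alpha\kappa\operatorname{tr}(\bar K^{-1}\langle K\rangle)+C\omega\le\alpha\kappa D+C\omega.$$

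Finally, $Q(\bar\nu)\le\langle Q(\nu)\rangle$ by convexity. For small $|e|$, (12) and (16) give

$$Q(F(\mu))=e^{\mathsf T}(I-K)K^{-1}(I-K)e+O(|e|^3)\le Q(\mu)-(2-\kappa)|e|^2+C|e|^3.$$

The resulting bound extends to all $e$ by enlarging $C$. ∎

## Appendix C: Proof of Theorem 1

We first prove extinction from states in which belief in the truth is already small. We then show that such states are reached almost surely.

**Step 1: Local extinction.** Fix $u>1$ with $u(1+u)c_\star/2<\bar c$, and let $u'=u/(u-1)$. Put $\Gamma_i=\max_k\exp V(\mu_{k,i})$. Let $\tau$ be the first time at which some $z_{k,i}$ exceeds $1/2$. By Lemma 5, the array $W(\mu_{k,i})1_{\{\tau\ge i\}}$ is contracting. Also, $\exp V\le1+W\le C\exp V$.

Let $\Pi_k(j,n)$ be the value at time $n$ of recursion (10) without its last term, started at time $j$ from the all-ones vector and using the actual factors $R_{\ell,i}$. We claim that for some $M\ge1$, depending only on $L$ and $u$,

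$$\mathbb E[\Pi_k(0,n)1_{\{\tau\ge n\}}]\le C'\Gamma_0^Me^{-\vartheta n},\qquad\vartheta=\frac\sigma u-\frac{1+u}2c_\star\alpha-Cs^{3/2}.\tag{18}$$

To prove this, run a backward walk $k_n=k,k_{n-1},\dots,k_0$, independent of the signals, with $\mathbb P(k_{j-1}=\ell\,|\,k_j)=\bar a_{\ell k_j}$. Then $\Pi_k(0,n)$ is the average over the walk of

$$\prod_{j=1}^n(1-\varepsilon_{k_j})R_j,\qquad R_j=R_{k_{j-1},j}.$$

A subscript $j$ on a function of beliefs will denote its value at $\mu_{k_j,j}$. Taylor expansion of $(1+e^{\mathsf T}\zeta)^{-u}$ gives, for a fixed walk,

$$\mathbb E[R_j^u|\mathcal F_{j-1}]\le\exp\big(\tfrac12u(1+u)G_{j-1}\big),\qquad G=|e|^2+C|e|^3.$$

The walk average of $\prod_j(1-\varepsilon_{k_j})$ is $[(T^{\mathsf T})^n\mathbf 1]_k\le C'e^{-\sigma n}$. Hölder's inequality therefore bounds the left side of (18) by

$$C'e^{-\sigma n/u}\Big(\mathbb E\Big[1_{\{\tau\ge n\}}\exp\Big(\lambda\sum_{j<n}G_j\Big)\Big]\Big)^{1/u'},\qquad\lambda=\frac{u'(1+u)}2,\tag{19}$$

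where the expectation is over both the walk and the signals.

Put $J=Q-(2-\kappa)G$, and define

$$\begin{aligned}
X_j&=1_{\{\tau\ge j\}}\big(Q_j-\mathbb E[Q_j|\mathcal F_{j-1},\text{walk}]\big),\\
Y_j&=1_{\{\tau\ge j\}}\big(\langle J(\mu_{\cdot,j-1})\rangle_{k_j}-J_{j-1}\big),\\
\omega_j&=1_{\{\tau\ge j\}}\langle|e(\mu_{\cdot,j-1})|^3\rangle_{k_j}+s^{3/2}.
\end{aligned}$$

On $\{\tau\ge n\}$, telescoping and Lemma 6 give

$$(2-\kappa)\sum_{j<n}G_j=Q_0-Q_n+\sum_{j=1}^n(Q_j-J_{j-1})\le1+n\kappa D\alpha+\sum_{j=1}^n(X_j+Y_j+C\omega_j).$$

For a fixed walk, the $X_j$ are bounded martingale differences in forward time. For fixed signals, the $Y_j$ are bounded martingale differences in backward time. In each case $\omega_j$ is predictable and the conditional variance is at most $C\omega_j$. This follows from (17) for $X_j$, and from $|J|\le C|e|^2$ for $Y_j$.

Hence, for each fixed $t$,

$$\mathbb E\exp\Big(t\sum_jX_j-C_t\sum_j\omega_j\Big)\le1,$$

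and the same holds for the $Y_j$. Hölder's inequality with three factors now bounds the expectation in (19) by

$$Ce^{\lambda c_\star\alpha n}\Big(\mathbb E\exp\Big(C\sum_j\omega_j\Big)\Big)^{1/3}.$$

Condition on the walk and apply (15) with $v_{j-1}(\ell)=\bar a_{\ell k_j}$, using $|e|\le C\min(W,1)$. This proves (18).

For small $s_0$ and large $C_0$, condition (7) makes $\vartheta>0$. The last part of Lemma 4 gives $\mathbb E[\Gamma_j^M1_{\{\tau\ge j\}}]\le C'\Gamma_0^M$ for all $j$. Put $\beta_j=\max_kb_{k,j}(\theta^\circ)$. By (10),

$$z_{k,n}\le\Pi_k(0,n)\max_\ell z_{\ell,0}+\sum_{j=1}^n\Pi_k(j,n)\beta_j.$$

Apply (18) from each time $j$ and sum. We obtain

$$\sum_{k,n}\mathbb E[z_{k,n}1_{\{\tau\ge n\}}]\le C_2\,\Gamma_0^M\Big(\max_\ell z_{\ell,0}+\sum_{j\ge1}\beta_j\Big),\tag{20}$$

where $C_2$ depends on the network but not on the initial state or the broadcasts.

If the right side is at most $1/4$, then $\mathbb P(\tau<\infty)\le1/2$. On $\{\tau=\infty\}$ the $z_{k,n}$ are almost surely summable. Thus $\mathbb P(\mathcal E)\ge1/2$. The same conclusion holds conditionally from any starting time.

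**Step 2: A recurrent set.** Consider the sets of false states whose hull misses $0$, and let $\delta_0>0$ be the least distance from $0$ to such a hull. For $\delta>0$, let

$$\mathcal K=\{\mu:\ 1-z\ge\delta,\ |e|\le\delta_0(1-z)/2\}.$$

If $\mu\in\mathcal K$, then $0$ lies in the hull of the false states in its support, because $e/(1-z)$ does. We show that, for a suitable $\delta$, almost surely some agent's belief lies in $\mathcal K$ at infinitely many times.

Since $0$ is interior to the hull of all false states, some $\pi\in\mathcal P$ has full support. Use this $\pi$ in (13). If $\mu_{k,i}\notin\mathcal K$, then either $1-z<\delta$ or $|e|>\delta_0\delta/2$. For large $i$, the bracket in (13) is then at least $c\min(\varepsilon_k/\delta,\delta^2)$. This equals $c\varepsilon_k/\delta$ if $s_0\le\delta^3$.

If the visits to $\mathcal K$ ceased with positive probability, (13) would give

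$$\frac c\delta\sum_ky_k\varepsilon_k\le\bar\sigma+C\alpha.\tag{21}$$

Take logarithms in $e^{-\sigma}\phi_k=(1-\varepsilon_k)\langle\phi\rangle_k$, apply Jensen's inequality, and average with $y$. This shows that $\sigma\le\bar\sigma$. Hence, by (7),

$$0<c_\star\alpha\le\bar\sigma\le2\sum_ky_k\varepsilon_k.$$

So (21) fails for a small $\delta$ that depends only on $L$. Fix this $\delta$.

**Step 3: Steering.** In this step, replace $b_{k,i}$ by its limit $b_k$. Start from any state, possibly with zero entries, in which some belief lies in $\mathcal K$. We show that a finite sequence of signals makes $\Gamma$ finite and $\Gamma^M\max_kz_k$ as small as we wish. Here $C'$ may also depend on the starting state.

Choose $n_0$ with $T^{n_0}>0$. After $n_0+1$ steps, all beliefs have a common support $S$, which never changes afterwards. Restart the clock there. The hull of $\{x_\theta:\theta\in S\}$ has $0$ in its interior.

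Fix a state $\theta_1$ with $\varepsilon_kb_k(\theta_1)>0$ for some $k$. Then $\theta_1\ne\theta^\circ$. Since its mass is replenished at every step, $\mu_{\ell,i}(\theta_1)\ge1/C'$ for all $\ell$ and $i$.

The ray $\{-tx_{\theta_1}:t>0\}$ leaves the hull through a proper face. Choose $v$ with $v^{\mathsf T}x_\theta\le1$ on $S$ and with equality at the exit point. Let $S_0=\{\theta\in S:v^{\mathsf T}x_\theta=1\}$. The exit point is a mixture of states in $S_0$, so some $\pi\in\mathcal P$ is supported on $S_0\cup\{\theta_1\}$.

Choose $\gamma>0$ small enough that $f=1-\gamma+\gamma v^{\mathsf T}\zeta$ is positive. Put

$$g(\theta)=\sum_\xi L(\xi|\theta)f(\xi)=1-\gamma+\gamma v^{\mathsf T}x_\theta.$$

Then $g=1$ on $S_0$, and $g\le r<1$ on $(S\setminus S_0)\cup\{\theta^\circ\}$. There are finitely many pairs $(S,\theta_1)$, so these constants depend only on $L$.

We now use an auxiliary law for the signals. Given the past, each agent with belief $\mu$ independently draws its signal from the distribution proportional to $m_\mu f$. Its mean posterior is

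$$\nu(\theta)=\frac{\mu(\theta)g(\theta)}{\sum_{\theta'}\mu(\theta')g(\theta')}.$$

*Under this law, $\Gamma$ grows slowly.* For $\theta\in S_0$ we have $\nu(\theta)\ge\mu(\theta)$. Lemma 2 therefore gives

$$-\mathbb E\sum_ky_k\sum_{\theta\in S_0}\log\mu_{k,n}(\theta)\le Csn+C'.$$

By Markov's inequality, with probability at least $1/2$ some agent gives mass at least $e^{-Csn}/C'$ to every state of $S_0$ at time $n$. After $n_0$ more steps, all agents do so, with a larger $C'$. Since $V(\mu)\le\mathrm{KL}(\pi\|\mu)$, we then have $\Gamma_{n+n_0}\le C'e^{Csn}$.

*Under this law, belief in the truth decays quickly.* Put $\tilde W(\mu)=1/\mu(S_0)-1$. Then $\tilde W(\nu)\le r\tilde W(\mu)$. Lemma 2, with $t_\ell=\nu_\ell(S_0)$, shows that $\tilde W(\mu_{k,i})$ is contracting.

The bounded factor $R$ has conditional mean $g(\theta^\circ)/\sum_\theta\mu(\theta)g(\theta)\le r(1+\tilde W)$. So, for some fixed $q>1$,

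$$\mathbb E[R^q\,|\,\text{past}]\le\exp\big(-c+C\min(\tilde W,1)^3\big).$$

Apply Hölder's inequality and (15) along each fixed path in the expansion of (10). For small $s_0$, this gives $\mathbb Ez_{k,n}\le C'e^{-cn}$.

Combining the two estimates, for large $n$ the inequality

$$\Gamma_{n+n_0}^M\max_kz_{k,n+n_0}\le C'e^{(CMs-c/2)n}$$

has positive probability under the auxiliary law. It therefore holds for some finite signal sequence. For small $s_0$, its right side tends to zero.

**Step 4: Conclusion.** The set of states in which some belief lies in $\mathcal K$ is compact. The update (2) is continuous in the state and the broadcasts, and $V$ is upper semicontinuous.

A finite covering argument based on Step 3 therefore gives constants $n_1$ and $\bar\Gamma$ with the following property. At every sufficiently late time, from every state in this set, some sequence of at most $n_1$ signal vectors leads, under the actual broadcasts, to a state with

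$$\Gamma<\bar\Gamma\qquad\text{and}\qquad C_2\Gamma^M\max_kz_k<1/8.$$

Under the true law, that sequence has probability at least $p_0=(\min p)^{Nn_1}$.

At late times $t$ we also have $C_2\bar\Gamma^M\sum_{j>t}\beta_j<1/8$. Steps 1 and 2 now show that, almost surely, $\mathbb P(\mathcal E|\mathcal F_t)\ge p_0/2$ for infinitely many $t$. By Lévy's zero–one law, $\mathbb P(\mathcal E|\mathcal F_t)\to1_{\mathcal E}$. Hence $\mathbb P(\mathcal E)=1$. ∎

## Appendix D: Proof of Theorem 2

The maximum in (8) is finite because $\mathcal P$ contains a belief of full support. Conditioning on $\theta\ne\theta^\circ$ preserves membership in $\mathcal P$. Since $b(\theta^\circ)=0$, it would strictly improve any maximizer with $\pi(\theta^\circ)>0$. This proves the last assertion.

Fix $\pi\in\mathcal P^\star$ and take expectations in (13). The right side becomes $\varepsilon(1+o(1))$. So, for the random pair $(k,i)$,

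$$\mathbb E\Delta(\mu_{k,i})\to0,\qquad\limsup\ \mathbb E\sum_\theta\frac{\pi(\theta)b_i(\theta)}{\mu_{k,i}(\theta)}\le1.$$

Let $\mu$ be any subsequential limit in distribution of $\mu_{k,i}$. The first relation gives $\mu\in\mathcal P$ almost surely. Since $b_i\to b$ in probability, Fatou's lemma and the second relation give $\mathbb E\sum b\pi/\mu\le1$, where the sum is over the support of $b$.

On the other hand, every $\mu\in\mathcal P$ satisfies

$$\sum_\theta b(\theta)\frac{\pi(\theta)}{\mu(\theta)}\ge\exp\sum_\theta b(\theta)\log\frac{\pi(\theta)}{\mu(\theta)}\ge1.$$

The last inequality is strict unless $\mu\in\mathcal P^\star$. Hence $\mu\in\mathcal P^\star$ almost surely. ∎

## Appendix E: Proof of Theorem 3

**(a)** On $\mathcal E$ we have $\liminf_i\Delta(\mu_{k,i})\ge\delta_\star$ for every $k$. This contradicts (6).

**(b)** On $\mathcal E$, eventually $z_{\ell,i}\le1/2$ for all $\ell$. For such beliefs $\operatorname{tr}K^2\ge c$, because $x_\theta\ne0$ for every false state. By (11) and (12),

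$$\operatorname{tr}\mathrm{Cov}\,e(\psi_\ell)\ge c(1-t_\ell),\qquad t_\ell=\min\big(C\Delta(\mu_{\ell,i-1}),1\big).$$

Conditional independence, (11) and $\varepsilon\le1/2$ then give

$$\sum_\ell\bar a_{\ell k}^2\le C\,\mathbb E[\Delta(\mu_{k,i})|\mathcal F_{i-1}]+\sum_\ell\bar a_{\ell k}^2t_\ell.\tag{22}$$

With $\tilde a$ as in Appendix A, Pinsker's inequality bounds the last sum by

$$2\sum_\ell\tilde a_{\ell k}t_\ell+2\sum_\ell(\tilde a_{\ell k}-\bar a_{\ell k})^2\le2\sum_\ell\tilde a_{\ell k}t_\ell+4\,\mathrm{KL}(\tilde a_{\cdot k}\|\bar a_{\cdot k}).$$

Stationarity of $\tilde y$ gives

$$\sum_k\tilde y_k\mathrm{KL}(\tilde a_{\cdot k}\|\bar a_{\cdot k})=\sigma+\sum_k\tilde y_k\log(1-\varepsilon_k)\le\sigma.$$

Average (22) over time and with weights $\tilde y_k$. By (6) and the martingale strong law, $\mathbb P(\mathcal E)>0$ implies $\min_k\sum_\ell\bar a_{\ell k}^2\le C\sigma$. Take $c_0=1/C$.

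**(c)** After one step, all agents hold the same belief $\mu_i$. Here $s=O(1/N)$. On $\mathcal E$, there is a time after which $z_i\le1/2$ forever. Apply Lemmas 4 and 5 from each deterministic starting time, stopped as in Step 1. Markov's inequality and the Borel–Cantelli lemma show that, almost surely on $\mathcal E$,

$$\limsup_n\frac1n\sum_{i\le n}|e_i|^3\le CN^{-3/2}.$$

The $D+1$ false points are affinely independent, so $K(\mu)=\kappa I+O(|e|+z)$. By (12),

$$\mathbb E[|e_{i+1}|^2|\mathcal F_i]=(1-\kappa)^2|e_i|^2+\frac{\kappa^2D}N+O(|e_i|^3+N^{-3/2}+z_i).$$

By the martingale strong law, every limit point of the time average of $|e_i|^2$ is therefore $c_\star/N+O(N^{-3/2})$, almost surely on $\mathcal E$.

Let $\bar R=N^{-1}\sum_\ell R_{\ell,i+1}$. It lies in $[1/B,B]$, has conditional mean $1+|e_i|^2+O(|e_i|^3)$, and has conditional variance $O(|e_i|^2/N)$. Hence

$$\mathbb E[\log\bar R\,|\,\mathcal F_i]\ge|e_i|^2-C(|e_i|^3+N^{-3/2}).$$

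Since $z_{i+1}\ge e^{-\sigma}\bar Rz_i$, almost surely on $\mathcal E$ we have

$$\liminf_n\frac1n\log z_n\ge\frac{c_\star-\underline c}N-CN^{-3/2}.$$

For large $N$ the right side is positive, which contradicts $z_n\le1$. ∎

## References

[1] H. Salami, B. Ying, and A. H. Sayed, "Social learning over weakly-connected graphs," arXiv:1609.03703, 2016.

[2] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, 2012.

[3] X. Zhao and A. H. Sayed, "Learning over social networks via diffusion adaptation," in *Proc. Asilomar Conference on Signals, Systems and Computers*, 2012.

[4] M. Kayaalp, Y. İnan, E. Telatar, and A. H. Sayed, "On the arithmetic and geometric fusion of beliefs for distributed inference," arXiv:2204.13741, 2022.

[5] H. Salami, B. Ying, and A. H. Sayed, "Belief control strategies for interactions over weakly-connected graphs," arXiv:1801.05479, 2018.

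[6] V. Matta, V. Bordignon, A. Santos, and A. H. Sayed, "Interplay between topology and social learning over weak graphs," arXiv:1910.13905, 2019.

[7] D. Vial and V. Subramanian, "Local non-Bayesian social learning with stubborn agents," arXiv:1904.12767, 2019.

[8] Y. Bu and A. Melatos, "Discerning media bias within a network of political allies and opponents: Disruption by partisans," arXiv:2307.16359, 2023.

[9] M. Frick, R. Iijima, and Y. Ishii, "Misinterpreting others and the fragility of social learning," *Econometrica*, vol. 88, no. 6, pp. 2281–2328, 2020.

[10] T. M. Cover, "An algorithm for maximizing expected log investment return," *IEEE Transactions on Information Theory*, vol. 30, 1984.

[11] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, Supplement 1, 1984.

[12] A. H. Sayed, *Adaptive Filters*. Wiley, 2008.

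[13] M. Benaïm and S. J. Schreiber, "Persistence and extinction for stochastic ecological models with internal and external variables," *Journal of Mathematical Biology*, vol. 79, 2019.
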